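# On a Sharp Square Law for Low-Prevalence Endemic Stability in a Networked SIV Epidemic Model with Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks when the discrete-time networked susceptible-infected-vigilant (SIV) model with polar opinions, introduced by Xu and Ishii, has a globally stable endemic state. We consider monotone protective responses and low prevalence. Let $K$ be the next-generation matrix, $W$ the opinion matrix, and $\phi$ the least weight that opinions give to local infection. Among networks with $K\ge\kappa W$ entrywise, the value $\kappa=(1-\phi)^2$ is a sharp threshold. Above it, under uniform bounds on the rates and their slopes, there is a prevalence level, independent of the network and its size, below which every supercritical epidemic has a globally asymptotically stable endemic equilibrium. Below it, no such level exists. For any fixed admissible smooth response with positive initial gain, directed networks of identical communities then approximate every smooth flow on a closed manifold, on an attracting invariant manifold and at arbitrarily low prevalence. The borderline value itself is not decided.

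*Index Terms*—Epidemic spreading, opinion dynamics, global stability, multistability, chaos.

## I. Introduction

A basic purpose of an epidemic model is to predict what happens when a disease does not die out. For networked susceptible-infected-susceptible (SIS) models, the answer is simple. Under standard assumptions, every outbreak above the epidemic threshold approaches the same endemic equilibrium [1].

SIV models add a temporarily protected compartment [2]. Xu and Ishii [3] let the rates of entering and leaving it depend on opinions, which follow the polar dynamics of [4] and respond to local infection. They defined a reproduction number $R_o^V$ and stated a sufficient condition for endemic stability when $R_o^V>1$. Their simulations suggested a unique endemic equilibrium, and they asked for tighter conditions for uniqueness and attraction.

Related work does not answer this question. The paper [5] states a sufficient condition for an SIS version in terms of the unknown equilibrium. The works [6], [7] study equilibria of other SIS-opinion networks. Behavioral feedback is known to produce cycles when the response is strong [8], and chaos when it is combined with seasonality and cooperating pathogens [9]. We know of no sharp condition for endemic stability that is uniform over epidemic-opinion networks.

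We make three contributions. First, we observe that the hypothesis of the endemic theorem in [3] is never satisfied. Second, for monotone responses and uniformly bounded rates and slopes, we prove global endemic stability at low prevalence whenever $K\ge\kappa W$ with $\kappa>(1-\phi)^2$. The admissible prevalence depends on neither the size nor the spectral gap of the network. Finally, we show that this constant cannot be lowered. For every $\kappa<(1-\phi)^2$, directed networks display any number of stable equilibria, oscillations, and chaos at arbitrarily low prevalence. This happens even with identical communities, one graph for both layers, and the response functions simulated in [3]. The location of the threshold does not depend on the strength of the response.

Several of our tools come from elsewhere. Relative entropies for competition with mutation appear in [10], and the idea of absorbing weak nonlocal competition into diffusive dissipation appears in [11]. Rich dynamics in competition and Lotka–Volterra systems go back to [12], [13], and Lemma 5 adapts the slow-fast architecture of [14]. The new steps are the estimate in Lemma 4, which produces the square, and the network in Theorem 2, which matches it.

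Section II states the model and the problem. Section III proves stability above the threshold. Section IV constructs the examples below it, and Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the all-one vector, and $\circ$ for the entrywise product. Inequalities, minima, and absolute values of arrays are entrywise. A Metzler matrix has nonnegative off-diagonal entries. Auxiliary symbols are local to their section.

## II. Modelling and Problem Formulation

### A. Coupled Epidemic-Opinion Dynamics

Community $i\in[n]$ has infected, vigilant, and susceptible fractions $x_i$, $v_i$, and $s_i=1-x_i-v_i$, and an opinion $o_i$. With right-hand sides evaluated at time $k$, the model [3, Eq. (6)] is

$$
\begin{aligned}
x_i(k+1)&=(1-\delta_i)x_i+s_i(Bx)_i,\\
v_i(k+1)&=v_i+\delta_ix_i+\theta_i(o_i)s_i-\gamma_i(o_i)v_i,\\
o_i(k+1)&=\phi_ix_i+(1-\phi_i)\big[o_i^2+(1-o_i)(Wo)_i\big].
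\end{aligned}\tag{1}
$$

Put $\mu_i=\theta_i+\gamma_i$ and $\psi_i=\theta_i/\mu_i$. Two assumptions hold throughout.

**Assumption 1.** The matrices $B=[\beta_{ij}]$ and $W=[w_{ij}]$ are nonnegative and irreducible, and $W$ is row stochastic. The functions $\theta_i,\gamma_i$ map $[0,1]$ into $[0,1]$, and $\sum_j\beta_{ij}+\theta_i\le1$.

**Assumption 2.** There are constants $c\in(0,1/2]$, $\Lambda>0$, and $\phi\in(0,1)$ such that each $\theta_i$ is nondecreasing, each $\gamma_i$ is nonincreasing, both are $\Lambda$-Lipschitz, and

$$
c\le\mu_i\le1,\qquad \gamma_i(0)\ge c,\qquad c\le\delta_i\le1-c,\qquad \phi\le\phi_i<1 .
$$

Assumption 1 is taken from [3]. Assumption 2 is more restrictive than [3], but the response functions simulated there satisfy it. We write $\alpha=1-\phi$.

By [3, Proposition 1], (1) defines a continuous self-map $T$ of

$$
\Omega=\{z=(x,v,o):\ x,v\ge0,\ x+v\le\mathbf 1,\ 0\le o\le\mathbf 1\}.
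$$

An equilibrium with $x\ne0$ is *endemic*. We call it *globally asymptotically stable* if it is Lyapunov stable and attracts every trajectory with $x(0)\ne0$.

### B. Reproduction Numbers and Coupling of the Layers

Let $\sigma_i=1-\psi_i(0)\ge c$ be the disease-free susceptible fraction. Define

$$
\Delta=\operatorname{diag}(\delta),\qquad K=\Delta^{-1}\operatorname{diag}(\sigma)B,\qquad r_i=\sum_jK_{ij}.
$$

With opinions ranging over $[0,1]$, the reproduction number of [3] is $R_o^V=\rho(I-\Delta+\Delta K)$. It exceeds one exactly when $\rho(K)>1$.

**Definition 1.** Let $\kappa>0$ and $\varepsilon\in(0,1)$. System (1)

1. is *$\kappa$-coupled* if $K\ge\kappa W$;
2. has *level at most $\varepsilon$* if some $\bar x\in(0,\varepsilon]^n$ satisfies $(1-\bar x_i)(K\bar x)_i\le\bar x_i$ for all $i$;
3. has a *common graph* if $W$ is the row normalization of $B$.

The level is at most $\varepsilon$ if the SIS model with next-generation matrix $K$ has an endemic equilibrium bounded by $\varepsilon$. It is also at most $\varepsilon$ if all $r_i\le1+\varepsilon$, since we may take $\bar x=\varepsilon\mathbf 1$. On a common graph, $\kappa$-coupling means that all $r_i\ge\kappa$.

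### C. Problem Statement

Theorem 2 of [3] requires, among other conditions, that $\sum_j\beta_{ij}<\delta_i+(Bx^*)_i$ for every $i$ at an endemic equilibrium.

**Proposition 1.** No endemic equilibrium satisfies this requirement.

*Proof.* Let $i$ maximize $x_i^*$. Since $\delta_ix_i^*=s_i^*(Bx^*)_i$,

$$
\delta_i+(Bx^*)_i=(s_i^*+x_i^*)\frac{(Bx^*)_i}{x_i^*}\le\sum_j\beta_{ij}.\qquad\blacksquare
$$

A different condition is therefore needed. We ask for which $\kappa$ a sufficiently low level guarantees global endemic stability on all $\kappa$-coupled networks.

## III. Stability Analysis of Endemic Equilibrium

In this section, $\kappa>\alpha^2$, and the system is $\kappa$-coupled with level at most $\varepsilon$. The letter $C$ denotes constants that depend only on $(c,\Lambda,\phi,\kappa)$. We take $\varepsilon<\min\{c,\phi/2\}$ and decrease it finitely many times, in terms of these four numbers only.

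### A. Bounds on Complete Orbits

A *complete orbit* is a solution of (1) in $\Omega$ defined for all $k\in\mathbb Z$.

**Lemma 1.** Every complete orbit satisfies $s_i\le\sigma_i(1-x_i)$, $x\le\bar x$, and $o\le\varepsilon\mathbf 1$. The first bound needs only Assumptions 1 and 2.

*Proof.* We have $s_i(k+1)=(1-(Bx)_i-\theta_i(o_i))s_i+\gamma_i(o_i)v_i$. Replacing $o_i$ by $0$ can only increase this expression. Hence $g_i=s_i-\sigma_i(1-x_i)$ satisfies

$$
g_i(k+1)\le(1-\mu_i(0))g_i-(1-\sigma_i)s_i(Bx)_i-\sigma_i\delta_ix_i\le(1-\mu_i(0))g_i .
$$

Iterating from the infinite past gives $g_i\le0$.

Suppose that $t=\sup_{i,k}x_i(k)/\bar x_i>1$. Then

$$
x_i(k+1)\le(1-\delta_i)x_i+\delta_it\bar x_i\frac{1-x_i}{1-\bar x_i}.
$$

The right side is affine in $x_i\in[0,t\bar x_i]$. It is strictly below $t\bar x_i$ at the left endpoint because $\delta_i<1-\varepsilon$, and at the right endpoint because $t>1$. This contradicts the definition of $t$.

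Finally, $o_i(k+1)\le\phi_i\varepsilon+(1-\phi_i)\|o(k)\|_\infty$. Taking suprema gives $o\le\varepsilon\mathbf 1$. ∎

### B. Equilibria of the Coupled Model

We first study the response to a constant infection profile. Put

$$
\hat\alpha=(1+2\varepsilon)\alpha\le1-\phi^2,\qquad \hat W=\frac{W+2\varepsilon I}{1+2\varepsilon}.
$$

**Lemma 2.** Freeze $x=\xi\in[0,\varepsilon]^n$. The last two equations of (1) have a unique fixed point with $o\in[0,\varepsilon]^n$. Its opinion vector $O(\xi)$ and susceptible vector $S(\xi)$ are continuous in $\xi$, and the following hold.

1. $S(0)=\sigma$ and $0<\sigma_i-C\varepsilon\le S_i(\xi)\le\sigma_i(1-\xi_i)$.
2. If $\xi\ge\xi'$, then $S(\xi)-S(\xi')\le-c(\xi-\xi')$.
3. On a complete orbit, with $d(k)=|x(k)-\xi|$,

$$
|o(k)-O(\xi)|+|s(k)-S(\xi)|\le C\sum_{m,\ell\ge0}(1-c)^m\hat\alpha^\ell\,\hat W^\ell d(k-m-\ell).\tag{2}
$$

*Proof.* The opinion update maps $[0,\varepsilon]^n$ into itself. At two points $o,o'$ of this cube, the brackets in (1) differ by

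$$
(1-o_i)\big(W(o-o')\big)_i+\big(o_i+o_i'-(Wo')_i\big)(o_i-o_i').\tag{3}
$$

The coefficient in the second term lies in $[-\varepsilon,2\varepsilon]$. Thus the update is an $\hat\alpha$-contraction, which gives a unique and continuous $O(\xi)$. By (3), the average of the update and the identity is an order-preserving contraction with the same fixed point. Hence $O$ is nondecreasing in $\xi$.

The second equation of (1) gives

$$
S_i(\xi)=\frac{\gamma_i(O_i)(1-\xi_i)-\delta_i\xi_i}{\mu_i(O_i)},
$$

and item 1 follows. Subtracting the fixed-point equations for $\xi$ and $\xi'$, and omitting the index $i$, we obtain

$$
\begin{aligned}
\mu(O)(S-S')={}&-(\gamma(O)+\delta)(\xi-\xi')-(\theta(O)-\theta(O'))S'\\
&+(\gamma(O)-\gamma(O'))(1-\xi'-S').
\end{aligned}
$$

The last two terms are nonpositive, which proves item 2.

For item 3, put $\bar v=\mathbf 1-\xi-S$. Lemma 1, (1), and (3) give

$$
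\begin{aligned}
|o(k+1)-O|&\le d(k)+\hat\alpha\hat W|o(k)-O|,\\
|v(k+1)-\bar v|&\le(1-c)|v(k)-\bar v|+d(k)+\Lambda|o(k)-O|.
\end{aligned}
$$

Iterate both inequalities from the infinite past, and use $|s-S|\le d+|v-\bar v|$. The extra delays of one or two steps are absorbed by shifting $m$. ∎

Taking $\xi=0$ in (2) shows that $s_i\ge c/2$ on complete orbits when $\varepsilon$ is small.

**Lemma 3.** If $R_o^V>1$, then no trajectory with $x(0)\ne0$ has $x(k)\to0$. Moreover, there is an equilibrium $z^*$ with $0<x^*\le\bar x$, $s^*=S(x^*)$, and $o^*=O(x^*)$.

*Proof.* Let $\mathbf p>0$ be a left Perron vector of $K$. Then

$$
\mathbf p^\top\Delta^{-1}\big(x(k+1)-x(k)\big)=\sum_i\mathbf p_i\frac{s_i}{\sigma_i}(Kx)_i-\mathbf p^\top x.\tag{4}
$$

If $x(0)\ne0$, then $x(k)\ne0$ for all $k\ge0$. If also $x(k)\to0$, then (1) gives $o(k)\to0$ and $s(k)\to\sigma$. Since $\rho(K)>1$, (4) is eventually positive, a contradiction.

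For $0\le\xi\le\bar x$, define

$$
G_i(\xi)=\min\{\bar x_i,\ S_i(\xi)(K\xi)_i/\sigma_i\}.
$$

We have $\mathbf p^\top G(\xi)\ge\mathbf p^\top\xi$ near zero and $\mathbf p^\top G(\xi)>0$ for $\xi\ne0$. By compactness, $G$ preserves $\{0\le\xi\le\bar x:\mathbf p^\top\xi\ge\eta\}$ for small $\eta>0$. Brouwer's theorem gives a fixed point $x^*\ne0$.

If $x_i^*=\bar x_i$, the second argument of the minimum is at most $(1-\bar x_i)(K\bar x)_i\le\bar x_i$. Thus $x_i^*=S_i(x^*)(Kx^*)_i/\sigma_i$ for every $i$. This is the equilibrium equation, and irreducibility gives $x^*>0$. ∎

### C. Global Stability

Suppose that $R_o^V>1$, and fix this equilibrium. The matrix

$$
Q_{ij}=\frac{s_i^*K_{ij}x_j^*}{\sigma_ix_i^*}
$$

is irreducible and row stochastic. Let $\nu>0$ be its stationary distribution. On a complete orbit, put

$$
y_i(k)=\frac{x_i(k)}{x_i^*},\qquad D(k)=\sum_{i,j}\nu_i(I+Q)_{ij}\big(y_i(k+1)-y_j(k)\big)^2 .
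$$

We compare each community with the static response to a multiple of $x^*$. For each pair $(i,k)$, define

$$
t=y_i(k+1),\qquad \xi=\min\{tx^*,\varepsilon\mathbf 1\},\qquad e_i(k)=s_i(k)-S_i(\xi).\tag{5}
$$

The next lemma is the only place where $\kappa>\alpha^2$ is used.

**Lemma 4.** There is $\varrho\in(0,1)$, depending only on $(c,\phi,\kappa)$, such that

$$
\sum_i\nu_i\frac{y_i(k+1)\,e_i(k)^2}{x_i^*}\le C\varepsilon\sum_{p\ge0}\varrho^pD(k-p).
$$

*Proof.* Choose $\lambda\in[1-c,1)$ with $\lambda^2>\alpha^2/\kappa$. Fix $(i,k)$ and use the notation (5). Since $\hat W$ is stochastic, (2) and the Cauchy–Schwarz inequality give

$$
e_i(k)^2\le C\sum_{m,\ell\ge0}\lambda^m\Big(\frac{\hat\alpha^2}{\lambda}\Big)^{\ell}\sum_j(\hat W^\ell)_{ij}\,d_j(k-m-\ell)^2.\tag{6}
$$

At every time and for every $j$, we claim that

$$
t\,d_j^2\le\varepsilon x_j^*(t-y_j)^2.\tag{7}
$$

If $tx_j^*\le\varepsilon$, this follows from $d_j=x_j^*|t-y_j|$. Otherwise, $t'=\varepsilon/x_j^*$ satisfies $y_j\le t'<t$, and $d_j=x_j^*(t'-y_j)$. Then (7) follows from $(t'-y_j)^2/t'\le(t-y_j)^2/t$.

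The coupling condition gives $w_{ij}x_j^*\le\kappa^{-1}(\sigma_i/s_i^*)Q_{ij}x_i^*$. By item 1 of Lemma 2, there is a convex combination $\hat Q$ of $Q$ and $I$ such that

$$
\hat W_{ij}x_j^*\le(\kappa^{-1}+C\varepsilon)\hat Q_{ij}x_i^*.\tag{8}
$$

For small $\varepsilon$, we have $\hat\alpha^2(\kappa^{-1}+C\varepsilon)\le\lambda^2$. Substitute (7) into (6) and apply (8) $\ell$ times. This yields

$$
\frac{t\,e_i(k)^2}{x_i^*}\le C\varepsilon\sum_{m,\ell\ge0}\lambda^{m+\ell}\sum_j(\hat Q^\ell)_{ij}\big(y_i(k+1)-y_j(k-m-\ell)\big)^2.\tag{9}
$$

Fix $m,\ell$ and put $N=m+\ell+1$. Let the Markov chain $Z_0,\dots,Z_N$ start with law $\nu$, stay in place for $m+1$ steps, and then take $\ell$ steps according to $\hat Q$. Every $Z_p$ has law $\nu$, so the law of $(Z_p,Z_{p+1})$ is bounded by $\nu_i(I+Q)_{ij}$. Telescoping $y_{Z_p}(k+1-p)$ and applying Cauchy–Schwarz gives

$$
\mathbb E\big(y_{Z_0}(k+1)-y_{Z_N}(k+1-N)\big)^2\le N\sum_{p=0}^{N-1}D(k-p).
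$$

The left side is the $\nu$-average of the inner sum in (9). Each $N$ arises from $N$ pairs $(m,\ell)$. The $\nu$-average of (9) is therefore at most

$$
C\varepsilon\sum_{p\ge0}D(k-p)\sum_{N>p}N^2\lambda^{N-1}.
$$

Taking $\varrho=\sqrt\lambda$ proves the lemma. ∎

**Theorem 1.** For every $\kappa>(1-\phi)^2$, there is $\varepsilon=\varepsilon(c,\Lambda,\phi,\kappa)>0$ with the following property. If (1) satisfies Assumptions 1 and 2, is $\kappa$-coupled, has level at most $\varepsilon$, and has $R_o^V>1$, then it has a unique endemic equilibrium, which is globally asymptotically stable.

*Proof.* Let $P=I-\Delta+\Delta Q$ and $\pi_i=\nu_i/\delta_i$. Then $P$ is stochastic, $\pi^\top P=\pi^\top$, and $\pi_iP_{ij}\ge c\nu_i(I+Q)_{ij}$. On a complete orbit,

$$
y(k+1)=Py(k)+f(k),\qquad f_i(k)=(s_i(k)-s_i^*)\frac{(Bx(k))_i}{x_i^*}.
$$

For $V(k)=\sum_i\pi_i(y_i(k)-1)^2$, expanding the squares gives

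$$
\begin{aligned}
V(k+1)-V(k)={}&-\sum_{i,j}\pi_iP_{ij}\big(y_i(k+1)-y_j(k)\big)^2\\
&+2\sum_i\pi_i\big(y_i(k+1)-1\big)f_i(k).
\end{aligned}\tag{10}
$$

In (5), we have $\xi\ge x^*$ if $t\ge1$ and $\xi\le x^*$ if $t\le1$. Also $\xi_i=tx_i^*$, because $x_i(k+1)\le\varepsilon$. Item 2 of Lemma 2 gives

$$
\begin{aligned}
2(t-1)(s_i(k)-s_i^*)&\le-2cx_i^*(t-1)^2+2(t-1)e_i(k)\\
&\le-cx_i^*(t-1)^2+\frac{e_i(k)^2}{cx_i^*}.
\end{aligned}
$$

The first equation of (1) and $s_i\ge c/2$ imply $(Bx(k))_i/x_i^*\le2t/c$. Define

$$
\mathcal N(k)=\sum_i\pi_i(Bx(k))_i\big(y_i(k+1)-1\big)^2 .
$$

Using $\pi_i\le\nu_i/c$ and Lemma 4 in (10), we obtain

$$
V(k+1)-V(k)\le-cD(k)-c\mathcal N(k)+C\varepsilon\sum_{p\ge0}\varrho^pD(k-p).
$$

Choose $\varepsilon$ so that $C\varepsilon\le c(1-\varrho)/2$. Then the bounded nonnegative sequence

$$
U(k)=V(k)+\frac c2\sum_{p\ge1}\varrho^pD(k-p)
$$

satisfies $U(k+1)-U(k)\le-\frac c2D(k)-c\mathcal N(k)$. Hence $D(k)$ and $\mathcal N(k)$ tend to zero as $k\to\pm\infty$.

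Since $D\to0$ and $Q$ is irreducible, the increments of $y$ tend to zero and its limit points are multiples of $\mathbf 1$. Since $\mathcal N\to0$, these limit points are $0$ or $\mathbf 1$. Thus $y$ converges to $0$ or to $\mathbf 1$ in each time direction. Two consequences follow.

- **(a)** A complete orbit with $x(0)\ne0$ converges to $z^*$ as $k\to\infty$. Lemma 3 excludes $y\to0$, and (2) with $\xi=x^*$ gives convergence of $s$ and $o$.
- **(b)** A complete orbit with $x(k)\ge x^*/2$ for all $k<0$ is constant and equal to $z^*$. Indeed, $y\to\mathbf 1$ and $U\to0$ as $k\to-\infty$. Hence $U\equiv0$, and (2) applies again.

Suppose that $z^*$ is not Lyapunov stable. Then trajectories starting arbitrarily near $z^*$ leave a fixed small ball about $z^*$, on which $x\ge x^*/2$. Their first exit times tend to infinity. Shift these times to zero and extract a limit by compactness. The resulting complete orbit lies in the ball for $k<0$ and has $z(0)\ne z^*$, contradicting (b).

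Finally, let $x(0)\ne0$. By Lemma 3, the $\omega$-limit set contains a point with $x\ne0$. This point lies on a complete orbit within that set, so (a) shows that the set contains $z^*$. Lyapunov stability now implies $z(k)\to z^*$. Uniqueness follows. ∎

Theorem 1 allows heterogeneous communities, different graphs in the two layers, and any finite response slope. A steeper response lowers the admissible level but does not change the condition on $\kappa$.

## IV. Arbitrary Dynamics Below the Threshold

We now show that the constant $(1-\phi)^2$ is optimal, even in a much smaller class of systems.

**Assumption 3.** All communities share the same $(\delta,\phi,\theta,\gamma)$. The functions $\theta,\gamma$ are smooth, $\theta(0)>0$, $\psi'(0)>0$, and $\delta/\sigma+\theta(1)<1$, where $\sigma=1-\psi(0)$.

Under Assumption 1, the last inequality is necessary for $R_o^V>1$.

**Definition 2.** Let $X^t$ be a smooth flow on a compact manifold $\mathcal M$ without boundary. Fix a metric $d_1$ for the $C^1$ topology on its self-maps. System (1) *realizes $X^t$ within $\eta$* if there are an integer $k_0\ge1$ and a $C^1$ embedding $\iota:\mathcal M\to\operatorname{int}\Omega$, with invariant and asymptotically stable image, such that

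$$
d_1\big(\iota^{-1}T^k\iota,\ X^{k/k_0}\big)<\eta\qquad(0\le k\le k_0).
$$

### A. Invariant Manifolds

A compact invariant $C^1$ manifold of a diffeomorphism is *normally attracting* if, for some iterate and at every point, the induced map on the normal bundle has norm below both $1$ and the least tangential singular value. For a flow, this refers to the time-one map. We use three classical results.

**(F1) Persistence** [15, Theorem 4.1]. A normally attracting manifold persists under $C^1$-small perturbations of the diffeomorphism or flow. The new manifold is $C^1$-close to the old one, normally attracting, and asymptotically stable. It is the largest invariant set in a fixed neighborhood.

**(F2) Slow manifolds** [16, Theorem 9.1]. Consider a smooth system $\dot\xi=f(\xi,h)$, $\epsilon\dot h=g(\xi,h)$. Suppose that, near a compact domain, $g$ vanishes on a smooth graph $h=\bar h(\xi)$ along which $D_hg$ is Hurwitz. For small $\epsilon>0$, there is a nearby locally invariant graph that attracts at a rate of order $1/\epsilon$. Its vector field tends to $f(\xi,\bar h(\xi))$ in $C^1$. With (F1), it follows that a normally attracting manifold of the reduced field persists as a normally attracting manifold of the full system.

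**(F3) Graph transform** (a special case of [17, Chs. 1 and 3]). Let $Y$ be the closed unit ball of a finite-dimensional normed space. Let $E$ be a linear map, not necessarily invertible, with $\|E\|\le1-b$ and $b>0$. On $\mathbb R^m\times Y$, consider

$$
(u,\zeta)\mapsto\big(u+f(u,\zeta),\ E\zeta+g(u,\zeta)\big).
$$

Suppose that $f,g$ are smooth and compactly supported in $u$, and that they and their first partial derivatives have norm at most $\epsilon\le b/10$. Then there is an invariant $C^1$ graph $\zeta=\Gamma(u)$ with $\|\Gamma\|,\|D\Gamma\|\le2\epsilon/b$. Each step multiplies $\|\zeta-\Gamma(u)\|$ by at most $1-b/2$.

The explicit constants in (F3) matter because the dimension of our networks will grow.

### B. Competition Systems

**Lemma 5.** For every $X^t$ as in Definition 2, there are a Metzler matrix $M$ and a positive matrix $G$ such that

$$
\dot u=F(u):=Mu-u\circ Gu\tag{11}
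$$

has a normally attracting copy of $\mathcal M$ in $(0,\infty)^m$. Its flow can be made arbitrarily $C^1$-close to $X^t$, uniformly for $t\in[0,1]$, and all entries of $G$ can be made arbitrarily large.

*Proof.* Embed $\mathcal M$ in the interior of a compact box in $(0,\infty)^d$. Extend the generator of $X^t$ smoothly, and near $\mathcal M$ add a large multiple of $-\nabla\operatorname{dist}(\cdot,\mathcal M)^2$. Then $\mathcal M$ is normally attracting for the resulting field $f$.

The functions $1/(1+a^\top\xi)$ with $a\ge0$ span a $C^1$-dense subspace on the box. Indeed, their closed span contains all their one-sided derivatives in $a$ at $a=0$, and hence all monomials. Approximating $f_i/\xi_i$ and using (F1), we may assume that

$$
f_i(\xi)=\xi_i\sum_{j\ge1}\frac{c_{ij}^+-c_{ij}^-}{1+a_j^\top\xi},
$$

where the sum is finite and $c_{ij}^\pm\ge0$. Choose $\bar c>\max_i\sum_jc_{ij}^+$ and consider

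$$
\begin{aligned}
\dot\xi_i&=\xi_i\Big(\bar c-g_i-\sum_jc_{ij}^-h_j\Big),&
\epsilon\dot h_j&=h_0-h_j-h_ja_j^\top\xi,\\
\epsilon\dot g_i&=g_i\Big(\bar c-g_i-\sum_jc_{ij}^+h_j\Big),&
\epsilon\dot h_0&=h_0(1-h_0).
\end{aligned}
$$

This system has the form (11) with $G\ge0$. Its fast part has the positive equilibrium

$$
h_0=1,\qquad h_j=\frac1{1+a_j^\top\xi},\qquad g_i=\bar c-\sum_jc_{ij}^+h_j .
$$

The fast Jacobian there is triangular with negative diagonal, and the reduced field is $f$. Apply (F2) and fix a small $\epsilon$. By (F1), we may then perturb $G$ to be positive. Dividing $u$ by a constant multiplies $G$ by that constant and leaves $M$ unchanged. ∎

### C. Network Construction

**Theorem 2.** Fix community parameters satisfying Assumptions 2 and 3, and let $0<\kappa<(1-\phi)^2$. For every $\varepsilon\in(0,1)$, every $\eta>0$, and every flow $X^t$ as in Definition 2, there is a directed network satisfying Assumption 1 such that

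1. the layers have a common graph, with $\kappa\le r_i\le1+\varepsilon$ for all $i$;
2. $1<R_o^V\le1+\delta\varepsilon$;
3. system (1) realizes $X^t$ within $\eta$.

In particular, the system is $\kappa$-coupled and has level at most $\varepsilon$.

*Proof.* Put $\bar r=1+\varepsilon$, decreasing $\varepsilon$ so that $\bar r\delta/\sigma+\theta(1)\le1$. Define the positive constants

$$
c_*=\frac{\phi\bar r}{\bar r-\alpha}+\frac{\phi\kappa}{\alpha-\kappa},\qquad
c_0=\frac{\gamma(0)+\delta}{\mu(0)}+\psi'(0),\qquad
c_1=\frac{\alpha c_*\psi'(0)}{\phi}.
$$

Take $M,G$ from Lemma 5, with accuracy $\eta/2$ and with $A=(G-c_0I)/c_1>0$. These data remain fixed while an integer $\ell$ tends to infinity.

*Step 1: The network.* Set

$$
q=\sqrt\kappa/\alpha<1,\qquad \tau=\kappa^{\ell/2}\le q^\ell .
$$

Let $L$ be the least integer with $H:=\bar r^L\alpha^\ell\ge\ell$, and let $N=L+\ell$. Then $H$, $L$, and $N$ are all of order $\ell$.

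The communities are the pairs $(a,p)$ with $a\in[m]$ and $0\le p\le N$. Each *core* $(a,0)$ feeds a path that first amplifies infection and then attenuates it:

$$
K_{(a,p),(a,p-1)}=\begin{cases}\bar r,&1\le p\le L,\\ \kappa,&L<p\le N.\end{cases}
$$

The rows of the cores are

$$
K_{(a,0),(b,0)}=I_{ab}+\frac\tau\sigma M_{ab},\qquad K_{(a,0),(b,N)}=\frac{A_{ab}}H .
$$

All other entries vanish. Let $B=\delta K/\sigma$, and let $W$ be its row normalization.

For large $\ell$, the matrix $K$ is nonnegative and irreducible, and the core row sums are $1+O(1/\ell)$. This proves Assumption 1, item 1, and the upper bound in item 2.

Let $W_0$ and $W_1$ be the $m\times m$ matrices with entries $w_{(a,0),(b,0)}$ and $Hw_{(a,0),(b,N)}$. Then $W_0$ is substochastic, $W_0\to I$, and $W_1\to A$.

*Step 2: Rescaling.* For $p\le L$, put $\chi_p=\omega_p=\bar r^p$. For $p>L$, put $\chi_p=\bar r^L\kappa^{p-L}$ and $\omega_p=\bar r^L\alpha^{p-L}$. Introduce the variables

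$$
x_{a,p}=\tau\chi_py_{a,p},\qquad o_{a,p}=\tau\omega_p\hat o_{a,p},\qquad v_{a,p}=1-\sigma+\tau\omega_p\hat v_{a,p}.
$$

Write $y_p,\hat o_p,\hat v_p\in\mathbb R^m$ for the vectors at position $p$. Let $u=y_0$, and collect all other rescaled variables in $\zeta$. Our choice of scales gives

$$
\omega_N=H,\qquad \tau\max_p\omega_p=Hq^\ell,\qquad \chi_N/H=\tau q^\ell.\tag{12}
$$

Let $\lambda_p=\chi_p/\omega_p\le1$. Let $\alpha_p=\alpha\omega_{p-1}/\omega_p$, which is $\alpha/\bar r$ for $p\le L$ and $1$ for $p>L$. The linear part of the update of $\zeta$ is

$$
\begin{aligned}
y_p&\mapsto(1-\delta)y_p+\delta y_{p-1}&&(p\ge1),\\
\hat o_p&\mapsto\phi\lambda_py_p+\alpha_p\hat o_{p-1}&&(p\ge1),\\
\hat o_0&\mapsto\phi u+\alpha W_0\hat o_0+\alpha W_1\hat o_N,\\
\hat v_p&\mapsto(1-\mu(0))\hat v_p+(\delta-\theta(0))\lambda_py_p+\mu(0)\psi'(0)\hat o_p&&(p\ge0).
\end{aligned}\tag{13}
$$

Denote it by $E\zeta+E_0u$.

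Extend $\theta,\gamma$ smoothly past $0$. At position $p$, the quantities $x$, $o$, $Wo$, and $s-\sigma$ equal $\tau\omega_p$ times linear forms in $(u,\zeta)$ of uniformly bounded norm. By Taylor's formula, the terms omitted from (13) are $O(\tau\omega_p)$. At the cores, (12) gives

$$
(Kx)_0=\tau\Big(u+\frac\tau\sigma Mu+\tau q^\ell Ay_N\Big),\qquad s_0=\sigma\mathbf 1-\tau(u+\hat v_0).
$$

With $\tau'=\delta\tau/\sigma$, system (1) therefore becomes

$$
\begin{aligned}
u&\mapsto u+\tau'\big[Mu-u\circ(u+\hat v_0)+O(q^\ell)\big],\\
\zeta&\mapsto E\zeta+E_0u+O(\ell q^\ell).
\end{aligned}\tag{14}
$$

The remainder bounds hold in $C^1$, for the maximum norm, on any ball whose radius is independent of $\ell$.

*Step 3: Contraction of the fast variables.* We construct a vector $g\ge\mathbf 1$ with

$$
|E|g\le g-\mathbf 1,\qquad g_{\max}:=\|g\|_\infty=O(\ell^3).\tag{15}
$$

Give the entries of $y_p$ the weight $p/\delta$. Give those of $\hat o_p$ the weight $(1+N/\delta)b_p$, where

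$$
b_0=\ell^2,\qquad b_p=1+\alpha_pb_{p-1}.
$$

These choices give (15) in the first two lines of (13). Moreover, all $b_p$ are $O(\ell^2)$, and $b_N\le\ell+1/\phi+\alpha^L\ell^2=O(\ell)$. Hence $\alpha b_0+\alpha\|W_1\|_\infty b_N\le b_0-1$ for large $\ell$, which handles the third line. For the fourth, give $\hat v_p$ a sufficiently large constant multiple of $\ell^3$ as its weight.

The norm $\|\zeta\|_*=g_{\max}\max_j|\zeta_j|/g_j$ now satisfies

$$
\|\zeta\|_\infty\le\|\zeta\|_*\le g_{\max}\|\zeta\|_\infty,\qquad \|E\|_*\le1-1/g_{\max}.\tag{16}
$$

*Step 4: The static response.* Let $J=(I-E)^{-1}E_0$. By (15), $\|J\|_\infty=O(\ell^3)$. At $\zeta=Ju$, the equations (13) give $y_p=u$ and

$$
\hat o_N=\phi\Big(\sum_{j=0}^{L-1}(\alpha/\bar r)^j+\sum_{j=1}^{\ell}(\kappa/\alpha)^j\Big)u+(\alpha/\bar r)^L\hat o_0 .
$$

The last term tends to zero by the bound on $J$. Thus, as linear functions of $u$,

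$$
\hat o_N\to c_*u,\qquad \hat o_0\to u+\frac{\alpha c_*}{\phi}Au,\qquad u+\hat v_0\to(c_0I+c_1A)u=Gu.\tag{17}
$$

Substituting the bound on $\hat o_0$ back into (13) shows that $\|J\|_\infty=O(1)$. Since the opinion equations have nonnegative coefficients, $u>0$ also implies $\hat o_p\ge\phi u$ for every $p$.

*Step 5: The invariant manifold.* Put $\tilde\zeta=\zeta-Ju$. For bounded $u$ and $\|\tilde\zeta\|_*\le1$, (14) and (16) show that the update differs from $(u,E\tilde\zeta)$ by $O(\ell^4q^\ell)$ in $C^1$. Multiply this difference by a fixed smooth cutoff in $u$ that equals one near the manifold of Lemma 5.

For large $\ell$, (F3) applies with $b=1/g_{\max}$. It gives an attracting graph $\tilde\zeta=\Gamma(u)$ with $\|\Gamma\|_{C^1}=O(\ell^7q^\ell)$. On this graph the update is

$$
\Phi(u)=u+\tau'F_\ell(u).
$$

By (14) and (17), $F_\ell$ tends in $C^1$ to the cut-off version of the field $F$ in (11). In particular, $\Phi$ is a diffeomorphism for large $\ell$.

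Let $k_0=\lceil1/\tau'\rceil$. Apply Gronwall's inequality to this Euler scheme and to its variational equation. It shows that the $C^1$ distance between $\Phi^k$ and the time-$k/k_0$ flow of the limiting field tends to zero, uniformly for $0\le k\le k_0$.

By (F1), $\Phi^{k_0}$ has an asymptotically stable invariant manifold $\mathcal M_\ell$, which converges in $C^1$ to the manifold of Lemma 5. The sets $\Phi^{\pm1}(\mathcal M_\ell)$ are also $\Phi^{k_0}$-invariant and lie in the same neighborhood. Maximality gives $\Phi(\mathcal M_\ell)=\mathcal M_\ell$.

Off the graph, $u$ follows $\Phi$ with an input bounded by a constant times $\|\tilde\zeta-\Gamma(u)\|_*$, which decays geometrically. Asymptotic stability of a compact set is preserved in such a cascade. Thus the lift of $\mathcal M_\ell$ to the graph is asymptotically stable, and the cutoff is inactive near it.

By (12), Step 4, and $0<\sigma<1$, this lift lies in $\operatorname{int}\Omega$. This proves item 3.

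Finally, every point of the lift lies on a complete orbit with $x>0$. Lemma 1 gives $s<\sigma\mathbf 1$ there. If $\rho(K)\le1$, then (4) would make $\mathbf p^\top\Delta^{-1}x$ strictly decrease at every point of a compact invariant set, which is impossible. Hence $R_o^V>1$. ∎

**Remark 1.** For each large $\ell$, sufficiently small changes of $B$ and $W$ are absorbed by the remainders in (14). The examples are therefore robust. In particular, we may make every entry of $W$ positive while keeping $K=\operatorname{diag}(r)W$, so that all contacts are bidirectional.

**Remark 2.** The scales give an informal explanation of the square. Alarm from distance $\ell$ is attenuated by $\alpha^\ell$, so it matters to communities with prevalence of that order or less. Such a community changes its infection by about the square of its prevalence per step. Infection imported along the same path is attenuated by $\kappa^\ell$. Alarm can therefore dominate importation when $\kappa<\alpha^2$.

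### D. Examples

**Corollary 1.** Under the hypotheses of Theorem 2, each of the following occurs on some network satisfying its items 1 and 2:

1. at least any prescribed number of asymptotically stable endemic equilibria;
2. an attracting invariant circle that contains no equilibrium;
3. an attracting invariant manifold on which every orbit has a positive Lyapunov exponent.

*Proof.* For item 1, take $\mathcal M$ to be a finite set. For item 2, take a circle flow whose time-one map is a half turn, and note that nearby maps have no fixed points. For item 3, take the suspension of a hyperbolic toral automorphism. Its time-one map has a strictly invariant, uniformly expanded cone field, and this property is $C^1$-open. ∎

On a common graph, the threshold can be expressed through the weighted in-degrees $d_i=\sum_j\beta_{ij}$.

**Corollary 2.** Fix community parameters as in Theorem 2, and let $h\ge1$. Consider common-graph networks with $R_o^V>1$, $\max_ir_i\le1+\varepsilon$, and $\max_id_i\le h\min_id_i$.

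1. If $h<(1-\phi)^{-2}$, then for sufficiently small $\varepsilon$ all of them have a globally asymptotically stable endemic equilibrium.
2. If $h>(1-\phi)^{-2}$, then for every $\varepsilon>0$ they realize every flow in Definition 2 to any accuracy.

*Proof.* The $r_i$ are proportional to the $d_i$, and $R_o^V>1$ implies $\max_ir_i>1$. For item 1, apply Theorem 1 with $\kappa=1/h$. For item 2, choose $\kappa\in(1/h,(1-\phi)^2)$, decrease $\varepsilon$ until $1+\varepsilon\le h\kappa$, and apply Theorem 2. ∎

The simulations in [3] use $\theta(o)=0.2+0.3o$ and $\gamma(o)=0.4-0.4o$. These give $\sigma=2/3$ and $\psi'(0)=5/9$, so both theorems apply for every $\delta\in(0,1/3)$ and $\phi\in(0,1)$. With $\phi=1/2$, for example, the critical in-degree ratio is exactly $4$.

## V. Conclusion

We have located the limit of network-independent endemic stability in the SIV-opinion model with monotone responses at low prevalence. Coupling with $\kappa>(1-\phi)^2$ guarantees a globally stable endemic equilibrium. Every $\kappa<(1-\phi)^2$ permits approximations of arbitrary smooth flows on attracting manifolds, with $R_o^V$ arbitrarily close to one.

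The case $\kappa=(1-\phi)^2$ remains open, as does stability at high prevalence. Our examples use many communities and asymmetric weights, so the threshold within the class of symmetric networks may be smaller.
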